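\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\T}{\mathcal{T}}

\title{\LARGE \bf Stabilizing Value Iteration with One Critic:\\ Order-Optimal Error Tolerance among Scale-Invariant Averaging Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy that a single critic needs in order to keep a nonlinear system stable during learning is investigated. The problem is undiscounted, the cost of the initial policy is at most $\gamma$ times a positive definite state penalty, and each fit of the critic has an arbitrary relative error of size at most $\sigma$ on a domain to which the state is constrained. Plain value iteration can lose stability at $\sigma$ of order $1/\gamma^2$. A new training target, computed from the same critic and the same Bellman backup, is shown to tolerate $\sigma$ of order $1/(\gamma\log\gamma)$, for every fixed policy as well as for the evolving policy. In the worst case this order is optimal among all scale-invariant rules that choose the target between the critic and its backup from these two numbers alone; for the evolving policy, optimality is proved among nondecreasing rules. If the critic is fitted only after every $m$ updates, the tolerance becomes of order $\min\{1,m/\log\gamma\}/\gamma$, which is optimal among the nondecreasing, $1$-Lipschitz rules of the class.
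\end{abstract}

\section{Introduction}
Value iteration (VI) is the simplest learning algorithm of adaptive dynamic programming (ADP). It stores one function, the critic, and repeatedly fits it to its own Bellman backup. In online learning the intermediate policies act on the plant, so all of them need to be stabilizing in spite of the errors of the fits.

Heydari \cite{H1,H2} obtained such a guarantee for VI initiated from an admissible policy. Let $Q$ be the state penalty, let the cost of the initial policy be at most $\gamma Q$, and let the errors be bounded by $cQ$. By \cite{H1}, the critics are bounded for every $c<1$. Stability, however, is guaranteed only for $c$ below about $1/(4\gamma)$ under a fixed policy, and below about $1/(8\gamma)$ under the evolving policy. The number $\gamma$ is an effective horizon, and it is large for slow or finely sampled systems.

The gap is best seen in terms of the relative error $\sigma$ of the critic. On a problem whose optimal value function is $\gamma Q$ one has $c\approx\sigma\gamma$. One fit of the optimal value function is harmless up to $\sigma$ of order $1/\gamma$, whereas VI can fail at order $1/\gamma^2$. The second factor $\gamma$ comes from the propagation of the errors, which is likened to resonance in \cite{H1}. This study asks whether that factor is a price of learning with one imperfect critic, or only a defect of the usual training target.

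Most stability analyses keep the usual target. Multiplicative errors are treated in \cite{LW}, and general detectable costs in \cite{P}. The recent analysis \cite{G} assumes exact iterations and lists approximation errors as future work. In discounted problems with horizon $\gamma$ and absolute errors $\sigma$, the corresponding loss of order $\sigma\gamma^2$ is classical \cite{BT} and tight \cite{SL}. Anchored VI has an error bound comparable to that of plain VI \cite{LR}, and residual bounds for inexact averaged iterations are given in \cite{BCP}.

The factor can be removed with additional resources. In \cite{SL}, a number of policies proportional to the horizon is stored and replayed in reverse order. In \cite{SWWY}, a Bellman inequality is preserved by comparing each backup with a value function that is stored exactly. In \cite{E}, such an inequality is imposed as a constraint on the fit. None of these covers a single critic that receives a new, arbitrary error whenever it is stored.

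The main contribution of this study is showing that the factor $\gamma$ can be reduced to $\log\gamma$ by changing the target alone. The Bellman residual is passed through a scalar function with about $\log_2\gamma$ dead zones, whose positions follow the binary digits of the iteration counter. Given $\gamma$ and a uniform bound on the relative errors of order $1/(\gamma\log\gamma)$, all the fixed and evolving policies are then stabilizing on the training domain, with an explicit cost bound (Theorem \ref{T:stab}). With about $\log\gamma$ exact updates between two fits, the tolerance is of order $1/\gamma$, as if the errors did not propagate at all. In finite discounted problems, the one-step scheme reduces the error term for every greedy policy from order $\sigma\gamma^2$ to order $\sigma\gamma\log\gamma$ (Theorem \ref{T:disc}).

Another contribution is a matching worst-case limit. With one update per fit, no rule of the class in Definition \ref{D:rule} avoids the logarithm (Theorem \ref{T:low}). The class includes all learning rates in $[0,1]$ and all clippings of the relative residual, with arbitrary time variation. For nondecreasing rules, even the evolving closed loop can be kept away from the origin forever (Theorem \ref{T:evol}).

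Two ideas are borrowed. The boundedness estimate follows relaxed dynamic programming \cite{LinR,H1}. The use of a hierarchy of geometrically decreasing bounds, and of shrinking windows for the lower bound, comes from gradient clock synchronization \cite{FL,LLW}. The algorithms there let a clock react to neighbors both ahead of it and behind it. A Bellman backup gives a state no information about its predecessors, so a different mechanism is needed here.

The problem and the algorithm are described in Sections II and III. Sections IV and V analyze the algorithm without and with errors. The limits are established in Section VI, and Section VII concludes.

\section{Problem Formulation}
Consider the system and the cost function
\begin{equation}
x_{k+1}=f(x_k,u_k),\quad u_k\in\mathcal U(x_k),\qquad J=\sum_{k=0}^\infty U(x_k,u_k),
\end{equation}
on a domain $\Omega\subset\mathbb R^n$ containing the origin. Here $\mathcal U(x)$ is a nonempty set of controls for which $f(x,u)\in\Omega$. Let $0\in\mathcal U(0)$, $f(0,0)=0$, $U(0,0)=0$, and $U(x,u)\ge Q(x)$. The function $Q$ is continuous, vanishes at the origin, and has a positive lower bound outside each neighborhood of the origin. No regularity of $f$ is needed.

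\begin{Assumption}\label{A}
The value function $V^0$ of some feasible initial policy satisfies $V^0\le\gamma Q$ on $\Omega$, where $\gamma\ge2$.
\end{Assumption}

This is the growth condition used in \cite{H1}. A sublevel set of $V^0$ is invariant under the initial policy, and hence is a natural choice of $\Omega$. Throughout, $\alpha:=1-1/\gamma$.

A \textit{critic} is a function $V:\Omega\to[0,\infty)$ which vanishes exactly at the origin. The Bellman operator
\begin{equation}
TV(x):=\inf_{u\in\mathcal U(x)}\big(U(x,u)+V(f(x,u))\big)
\end{equation}
is monotone and maps critics to critics. The optimal value function satisfies $TV^*=V^*$ and $Q\le V^*\le V^0$. From $U\ge Q$ one has
\begin{equation}\label{scale}
T(\lambda V)\le\lambda TV-(\lambda-1)Q\quad(\lambda\ge1),\qquad
T(\lambda V)\ge\lambda TV+(1-\lambda)Q\quad(0<\lambda\le1).
\end{equation}
Let $V^i:=T^iV^0$ denote the exact stabilizing VI. As is well known \cite{H1,LinR},
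\begin{equation}\label{exact}
Q\le V^*\le V^{i+1}\le V^i\le\gamma Q,\qquad V^i\le\big(1+(\gamma-1)\alpha^i\big)V^*.
\end{equation}
The first chain follows from $TV^0\le V^0$ and monotonicity. For the last bound, start from $V^0\le\gamma V^*$ and note that, by (\ref{scale}), $V^i\le\lambda V^*$ with $\lambda\ge1$ implies $V^{i+1}\le(1+\alpha(\lambda-1))V^*$.

\section{Single-Critic ADP Solutions}
\begin{Def}\label{D:rule}
An \textit{update rule} is a sequence of functions $\phi_i:\mathbb R\to\mathbb R$ such that $\phi_i(r)$ lies between $0$ and $r$, inclusive. The rule is \textit{regular} if every $\phi_i$ is nondecreasing and $1$-Lipschitz.
\end{Def}

Given a rule, an error level $\sigma>0$, and an integer $m\ge1$, the critics are generated at all $x\ne0$ by
\begin{equation}\label{scheme}
\hat V^0=e^{\epsilon^0}V^0,\qquad
\hat V^{i+1}=\hat V^i\exp\Big(\phi_i\Big(\ln\frac{T\hat V^i}{\hat V^i}\Big)+\epsilon^{i+1}\Big).
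\end{equation}
The errors are arbitrary functions subject to
\begin{equation}\label{err}
|\epsilon^i(x)|\le\sigma\ \text{ for all } x,\qquad \epsilon^i=0\ \text{ unless $m$ divides $i$}.
\end{equation}

The principal case is $m=1$, in which every iterate is fitted. The rules then describe exactly those targets that depend only on $i$, $\hat V^i(x)$, and $T\hat V^i(x)$, lie between the last two, and do not depend on the unit of cost. Plain approximate VI is $\phi_i(r)=r$. For $m>1$, the iterates between two fits are not stored. They are evaluated from the last fitted critic by a nested minimization of depth at most $m$.

The control policy $\hat h^i$ is any feasible policy with
\begin{equation}\label{actor}
U(x,\hat h^i(x))+\hat V^i\big(f(x,\hat h^i(x))\big)\le e^\sigma T\hat V^i(x),\quad\forall x\in\Omega.
\end{equation}
Thus an inexact actor is allowed. A policy that attains the infimum is called \textit{greedy}.

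The proposed rule uses the constants
\begin{equation}\label{const}
L:=\lceil\log_2\gamma\rceil,\quad \delta:=25\sigma/m,\quad P_l:=m2^{L-l},\quad a_0:=0,\quad a_l:=(2l-1)\delta\ \ (l\ge1).
\end{equation}

\begin{Def}
Let $\operatorname{sat}(y):=\min\{\max\{y,0\},\delta\}$ and $b_l(i):=\lfloor i/P_l\rfloor\bmod2$. \textit{Shaped value iteration} is the scheme (\ref{scheme}) with
\begin{equation}\label{rule}
\phi_i(r):=\min\{r,\delta\}+\sum_{l=1}^L\operatorname{sat}\big(r-a_l-b_l(i)\delta\big).
\end{equation}
\end{Def}

The terms in (\ref{rule}) increase on intervals with disjoint interiors, so this is a regular rule. It equals $r$ for $r\le\delta$. Hence, without errors, it reproduces the stabilizing VI of \cite{H1}. It equals $(L+1)\delta$ for $r\ge a_{L+1}$, and
\begin{equation}\label{levels}
\phi_i(a_l)=l\delta,\qquad 0\le l\le L+1,\ \forall i.
\end{equation}
For $1\le l\le L$, the interval $[a_l,a_{l+1}]$ is called \textit{band} $l$. One half of each band is a dead zone:
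\begin{equation}\label{dead}
b_l(i)=0:\ \ \phi_i=(l+1)\delta\ \text{ on }[a_l+\delta,a_{l+1}];\qquad
b_l(i)=1:\ \ \phi_i=l\delta\ \text{ on }[a_l,a_l+\delta].
\end{equation}

The idea is as follows. Once the largest residual lies in a dead zone, it is eventually pushed to the lower end of that zone. Alternating the dead zone between the two halves lets it cross the whole band. Each band is switched twice as fast as the one below it, so the errors have less time to disturb the higher bands.

\section{Analysis of Shaped Value Iteration}
The analysis is conducted in logarithmic variables. Let $X$ be a set and let $\T:\mathbb R^X\to\mathbb R^X$ satisfy
\begin{equation}\label{M}
v\le w+c\ \Rightarrow\ \T v\le\T w+c,\quad\text{for every constant } c\ge0.
\end{equation}
A map with this property is monotone and does not increase distances in the supremum norm $\|\cdot\|$. For the control problem, $X=\Omega\setminus\{0\}$ and $\T v:=\ln T(e^v)$, where $e^v$ is extended by zero at the origin. Property (\ref{M}) then follows from (\ref{scale}).

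In this section and the next, $\phi_i$ is given by (\ref{rule}). Define
\[
\rho(v):=\T v-v,\qquad S(a):=\{v:\rho(v)\le a\text{ on }X\},
\]
\[
\Phi_i(y,z):=y+\phi_i(z-y),\qquad F_iv:=\Phi_i(v,\T v).
\]

\begin{Lem}\label{L:basic}
a) Each $F_i$ satisfies (\ref{M}). b) If $F_iv\le v+\theta$ on $X$ for a constant $\theta\ge0$, then, pointwise,
\begin{equation}\label{step}
\rho(F_iv)\le\rho(v)-\phi_i(\rho(v))+\theta.
\end{equation}
c) If $a\ge0$ and $v\in S(a)$, then $F_iv\le v+\phi_i(a)$ and $F_iv\in S(a)$.
\end{Lem}
\textit{Proof}: By regularity, both $\phi_i(r)$ and $r-\phi_i(r)$ are nondecreasing. Hence $\Phi_i$ is nondecreasing in both arguments. Also, $\Phi_i(y+c,z+c)=\Phi_i(y,z)+c$, which gives a). For b), use $\T F_iv\le\T v+\theta$ and $\T v-F_iv=\rho(v)-\phi_i(\rho(v))$. The first claim of c) holds because $\phi_i$ is nondecreasing. The second follows from b) with $\theta=\phi_i(a)$. \qed

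For the rest of this section, let $z^{t+1}=F_tz^t$, $t\ge t_0$, be an error-free run. Set $M_l:=6\sigma2^{L-l}$, and assume that its initial function satisfies
\begin{equation}\label{near}
\text{for each } l=0,\dots,L,\ \text{ there is } y\in S(a_l)\ \text{ with }\ \|z^{t_0}-y\|\le M_l.
\end{equation}
Run the same iteration from $y$. By Lemma \ref{L:basic} and (\ref{levels}), that run stays within $M_l$ of $z^t$ and grows by at most $l\delta$ per step. Therefore,
\begin{equation}\label{growth}
z^{t+p}\le z^t+pl\delta+2M_l,\qquad t\ge t_0,\ p\ge0,\ 0\le l\le L.
\end{equation}

\begin{Lem}\label{L:dead}
Let $0\le a<b\le\infty$, $0\le l\le L$, and $p\delta>2M_l$. Suppose that $z^t\in S(b)$ and that $\phi_s=(l+1)\delta$ on $[a,b]\cap\mathbb R$ for $t\le s<t+p$. Then $z^{t+p}\in S(a)$.
\end{Lem}
\textit{Proof}: Let $\theta=(l+1)\delta$ and $t\le s<t+p$. By Lemma \ref{L:basic}, $z^s\in S(b)$, and hence $z^{s+1}\le z^s+\theta$ on $X$. If $\rho(z^s)(x)\le a$ at some $x$, then (\ref{step}) gives
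\[
\rho(z^{s+1})(x)\le a-\phi_s(a)+\theta=a.
\]
Now assume $\rho(z^{t+p})(x)>a$. By the foregoing, the residual at $x$ was in the dead zone at each of the $p$ steps. Thus $z^{t+p}(x)=z^t(x)+p(l+1)\delta$. This contradicts (\ref{growth}), because $p\delta>2M_l$. \qed

\begin{Thm}\label{T:sweep}
Under (\ref{M}) and (\ref{near}), one has $z^t\in S(a_l)$ for every $l=1,\dots,L$ and every $t\ge t_0+6P_l$.
\end{Thm}
\textit{Proof}: The constants satisfy
\begin{equation}\label{margin}
P_l\delta=25\sigma2^{L-l}>24\sigma2^{L-l}=2M_{l-1}>2M_l.
\end{equation}
First apply Lemma \ref{L:dead} to the dead zone $[a_{L+1},\infty)$, with index $L$ and $p=P_L=m$. This gives $z^{t_0+m}\in S(a_{L+1})$.

Call the $2P_l$ iterations that begin at a multiple of $2P_l$ a \textit{cycle} of band $l$. Suppose the run is in $S(a_{l+1})$ at the beginning of such a cycle. During its first half $b_l=0$. By (\ref{dead}), (\ref{margin}), and Lemma \ref{L:dead} with index $l$, the run reaches $S(a_l+\delta)$. During the second half $b_l=1$, and the lemma with index $l-1$ brings the run into $S(a_l)$. By Lemma \ref{L:basic}, none of these sets is left afterwards.

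It remains to count the iterations. The first cycle of band $L$ that begins at or after $t_0+m$ ends by $t_0+5m\le t_0+6P_L$. A cycle of band $l+1$ ends at a multiple of $2P_{l+1}=P_l$, so the next complete cycle of band $l$ ends at most $3P_l$ iterations later. Since $6P_{l+1}+3P_l=6P_l$, the claim follows by downward induction on $l$. \qed

\section{Analysis of Shaped Approximate Value Iteration}
Let $w^0\in S(0)$ and $w^i:=\T^iw^0$, so that $w^i\in S(0)$ for all $i$. Consider
\begin{equation}\label{noisy}
v^0=w^0+\epsilon^0,\qquad v^{i+1}=F_iv^i+\epsilon^{i+1},
\end{equation}
with errors as in (\ref{err}). For the control problem, $w^i=\ln V^i$, $v^i=\ln\hat V^i$, and (\ref{noisy}) is (\ref{scheme}). Set $\beta:=\sigma(1+2\gamma/m)\le3\sigma\gamma$. The following contraction property will be verified in each application:
\begin{equation}\label{R}
\T(w^i+c)\le w^{i+1}+c-\frac c{2\gamma},\qquad
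\T(w^i-c)\ge w^{i+1}-c+\frac c{2\gamma},\qquad 0\le c\le\beta,\ \forall i.
\end{equation}

\begin{Lem}\label{L:bound}
Under (\ref{M}) and (\ref{R}), $\|v^i-w^i\|\le\beta$ for all $i$.
\end{Lem}
\textit{Proof}: Let $\eta=\sigma/m$ and suppose $\|v^i-w^i\|\le c$, where $\beta-\sigma\le c\le\beta$. Then $c/(2\gamma)\ge\eta$, and monotonicity gives
\begin{align*}
F_iv^i&\le\Phi_i(w^i+c,\,w^{i+1}+c-\eta)=w^{i+1}+c-\eta,\\
F_iv^i&\ge\Phi_i(w^i-c,\,w^{i+1}-c+\eta)=w^{i+1}-c+\eta.
\end{align*}
The equalities hold because $w^{i+1}\le w^i$, $\eta\le\delta$, and $\Phi_i(y,z)=z$ whenever $z-y\le\delta$. Hence, starting from the bound $\beta$ at a multiple of $m$, the next $m$ updates reduce the bound to $\beta-\sigma$. The fit then adds at most $\sigma$. The bound holds at $i=0$, which completes the induction. \qed

This lemma alone bounds the residual only by $2\beta$, which is of order $\sigma\gamma$ for $m=1$. The next theorem is the central estimate.

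\begin{Thm}\label{T:res}
Under (\ref{M}) and (\ref{R}), every run (\ref{noisy}) satisfies
\begin{equation}\label{res}
\T v^i-v^i\le(2L-1)\delta+12\sigma\le\Big(12+\frac{50L}{m}\Big)\sigma,\qquad\forall i.
\end{equation}
\end{Thm}
\textit{Proof}: It is shown by induction on $i$ that, for every $l=0,\dots,L$, the function $v^i$ is within $M_l$ of an element of $S(a_l)$. For $l=0$ this follows from Lemma \ref{L:bound}, since $w^i\in S(0)$ and $\beta\le3\sigma\gamma\le M_0$. Let $l\ge1$.

If $i<6P_l$, compare $v^i$ with $w^i\in S(0)\subset S(a_l)$. The sequence $w^i$ is an error-free run, and at most $6P_l/m$ fits occur at the iterations $0,\dots,i$. The updates do not increase distances, so $\|v^i-w^i\|\le6\sigma P_l/m=M_l$.

If $i\ge6P_l$, start an error-free run at $t_0=i-6P_l$ from $z^{t_0}=v^{t_0}$. The induction hypothesis at $t_0$ is precisely (\ref{near}). By Theorem \ref{T:sweep}, $z^i\in S(a_l)$. Exactly $6P_l/m$ fits occur at the iterations $t_0+1,\dots,i$, so $\|v^i-z^i\|\le M_l$. The induction is complete.

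Finally, take $y\in S(a_L)$ with $\|v^i-y\|\le M_L=6\sigma$. Then
\[
\T v^i\le\T y+6\sigma\le y+a_L+6\sigma\le v^i+a_L+12\sigma,
\]
which is (\ref{res}). \qed

The next theorem covers a fixed policy ($i_k$ constant), the evolving policy ($i_k=k$), and every intermediate pace of learning.

\begin{Thm}\label{T:stab}
Let Assumption \ref{A} hold, and let shaped value iteration be conducted with errors satisfying (\ref{err}), where
\begin{equation}\label{tol}
\mu:=\Big(28+\frac{150\lceil\log_2\gamma\rceil}{m}\Big)\gamma\sigma<1.
\end{equation}
Let $u_k=\hat h^{i_k}(x_k)$, with policies satisfying (\ref{actor}) and indices satisfying $i_{k+1}\in\{i_k,i_k+1\}$. Then, for every $x_0\in\Omega$,
\begin{align}
Q(x_k)&\le2\gamma\Big(1-\frac{1-\mu}{2\gamma}\Big)^kQ(x_0),\label{decay}\\
\sum_{k=0}^\infty U(x_k,u_k)&\le\frac{e^\beta}{1-\mu}\big(1+(\gamma-1)\alpha^{i_0}\big)V^*(x_0).\label{cost}
\end{align}
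In particular, the origin is asymptotically stable and all of $\Omega$ belongs to its region of attraction.
\end{Thm}
\textit{Proof}: By (\ref{tol}), $\beta\le3/28$, so $e^\beta<1.12$. For $0\le c\le1$, inequalities (\ref{scale}) and $Q\ge V^{i+1}/\gamma$ give
\[
T(e^cV^i)\le e^c\Big(1-\frac{1-e^{-c}}\gamma\Big)V^{i+1},\qquad
T(e^{-c}V^i)\ge e^{-c}\Big(1+\frac{e^c-1}\gamma\Big)V^{i+1}.
\]
One has $1-e^{-c}\ge c/2$ and, by convexity, $1+(e^c-1)/\gamma\ge e^{c/\gamma}$. Taking logarithms proves (\ref{R}). Lemma \ref{L:bound} and (\ref{exact}) now yield
\begin{equation}\label{sand}
e^{-\beta}Q\le\hat V^i\le e^\beta V^i\le e^\beta\gamma Q.
\end{equation}

Let $j\in\{i,i+1\}$. Since $\phi_i\le(L+1)\delta$, one has $\hat V^j\le e^{(L+1)\delta+\sigma}\hat V^i$. Combining this with (\ref{actor}) and (\ref{res}) gives, for $u=\hat h^i(x)$,
\[
U(x,u)+\hat V^j(f(x,u))\le e^\kappa\hat V^i(x),\qquad \kappa:=3L\delta+14\sigma=\frac\mu{2\gamma}.
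\]
As $\kappa\le1/4$, one has $e^\kappa-1\le1.2\kappa$. By (\ref{sand}), $(e^\kappa-1)\hat V^i\le\mu Q$. Therefore,
\begin{equation}\label{lyap}
\hat V^{i_{k+1}}(x_{k+1})\le\hat V^{i_k}(x_k)-(1-\mu)U(x_k,u_k).
\end{equation}
Summing (\ref{lyap}) and using (\ref{sand}) and (\ref{exact}) proves (\ref{cost}). Substituting $U(x_k,u_k)\ge\hat V^{i_k}(x_k)/(2\gamma)$ in (\ref{lyap}), and using (\ref{sand}) with $e^{2\beta}\le2$, proves (\ref{decay}). Asymptotic stability follows from (\ref{decay}) and the properties of $Q$. \qed

For comparison with \cite{H1}, let $m=1$ and $V^*\ge\underline\gamma Q$. Suppose that each fit, including the initial one, has an additive error of at most $cQ$. The proof of Lemma \ref{L:bound} shows that the targets are at least $e^{-\beta}V^*$. Hence, by induction, (\ref{err}) holds if $c\le\sigma\underline\gamma/2$. With a suitable $\sigma$, Theorem \ref{T:stab} thus covers every
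\[
c<\frac{\underline\gamma}{356\,\gamma\lceil\log_2\gamma\rceil}.
\]
When $\underline\gamma$ is proportional to $\gamma$, as is typical under fast sampling, this is of order $1/\log\gamma$ instead of $1/\gamma$. When only $\underline\gamma=1$ is available, it is smaller in order than the bound of \cite{H1} by a logarithm.

The new target does not introduce jumps. Since $\Phi_i$ is $1$-Lipschitz in the maximum norm, the logarithm of the target inherits any modulus of continuity shared by $\ln\hat V^i$ and $\ln T\hat V^i$.

Theorem \ref{T:res} does not use determinism. It therefore also applies to the setting of \cite{BT,SL}, with $v$ being the value function itself and $\sigma$ an absolute error.

\begin{Thm}\label{T:disc}
Let $\T$ be the Bellman operator of a finite cost-minimizing Markov decision process with discount factor $\alpha=1-1/\gamma$, $\gamma\ge2$, and optimal cost $v^*$. Let $\T w^0\le w^0$, and run (\ref{noisy}) with $m=1$. For every $i$, the cost $v_h$ of every stationary policy $h$ that is greedy for $v^i$ satisfies
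\[
\|v_h-v^*\|\le\alpha^i\|w^0-v^*\|+50\,\sigma\gamma\lceil\log_2\gamma\rceil.
\]
\end{Thm}
\textit{Proof}: Monotonicity and $\T(v+c)=\T v+\alpha c$ give (\ref{M}) and (\ref{R}). Let $\T_h$ be the evaluation operator of $h$. By Theorem \ref{T:res}, $\T_hv^i=\T v^i\le v^i+(50L-13)\sigma$. Iterating $\T_h$ gives $v_h\le v^i+(50L-13)\sigma\gamma$. By Lemma \ref{L:bound}, $v^i\le v^*+\alpha^i\|w^0-v^*\|+3\sigma\gamma$. Finally, $v_h\ge v^*$. \qed

\section{Analysis of the Limits of Error Tolerance}
From here on, the update rule is arbitrary and may depend on $\gamma$, $\sigma$, and $m$. Consider
\begin{equation}\label{ex}
\Omega=[0,1],\qquad f(x,u)=(\alpha+u/\gamma)x,\quad u\in\{0,1\},\qquad U(x,u)=Q(x)=x.
\end{equation}
The initial policy $u=0$ is optimal, with $V^0=V^*=\gamma Q$. The control $u=1$ holds the state still. Hence a policy that selects it at any nonzero state is not stabilizing on $\Omega$.

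Call the state $\alpha^k$ \textit{node} $k$, and call the nodes with the control fixed at $u=0$ the \textit{chain}. Write $y_k:=\ln(\hat V(\alpha^k)/V^*(\alpha^k))$. Holding is strictly better than moving at node $k$ exactly when $y_{k+1}-y_k>-\ln\alpha$. Since $-\ln\alpha<1/(\gamma-1)$, a sufficient condition is
\begin{equation}\label{hold}
y_{k+1}-y_k\ge1/(\gamma-1).
\end{equation}
Until holding first becomes strictly better at some state, the iterates of (\ref{ex}) agree at the nodes with those of the chain. To produce a greedy policy that is not stabilizing, it therefore suffices to reach (\ref{hold}) on the chain.

For plain VI with $m=1$ this is easy, in the manner of the example in \cite{SL}. Fix $N$, and at iteration $i=1,\dots,N$ apply the error $\sigma$ at the nodes $k>N-i$. Then $e^{y_k}$ equals $1$ for $k\le N-i$ and a common value $\lambda_i$ for $k>N-i$, where $\lambda_0=1$ and
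\[
\lambda_{i+1}=e^\sigma\big(1+\alpha(\lambda_i-1)\big).
\]
Thus $\lambda_N\ge1+\sigma\gamma(1-\alpha^N)$. If $\sigma>1/(\gamma(\gamma-1))$ and $N$ is large, then $\lambda_N>1/\alpha$ and holding is strictly better at node $0$.

A general rule may react to such a jump. The errors below instead keep the residual equal at all nodes of a shrinking window, so that the rule cannot treat those nodes differently.

\begin{Lem}\label{L:tilt}
Let $\gamma>e^{4m}$ and $N:=\lfloor\sqrt\gamma/m\rfloor$. There are numbers $0=r_0<r_1<\dots<r_N$, with
\begin{equation}\label{rN}
r_N>\frac{\sigma(4+\ln\gamma)}{8m},
\end{equation}
for which the following holds. For every update rule, assumed regular if $m>1$, there are errors satisfying (\ref{err}), with $\epsilon^0=0$, such that at each iteration $jm$, $0\le j\le N$, the chain has $y_0\ge0$ and residual $r_j$ at node $0$. Moreover, $y_1-y_0\ge r_j$ at that iteration. For $m=1$, the errors vanish at node $0$.
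\end{Lem}
\textit{Proof}: The residual of the chain at node $k$ is $\ln(1/\gamma+\alpha e^{y_{k+1}})-y_k$. It equals $r$ exactly when $y_{k+1}=G(y_k+r)$, where $G(z):=\ln((e^z-1/\gamma)/\alpha)$. Note that
\begin{equation}\label{G}
G(0)=0,\qquad 1\le G'(z)\le1/\alpha\quad(z\ge0).
\end{equation}
For $r,y\ge0$, define the profile $p(r,y)$ by $p_0=y$ and $p_{k+1}=G(p_k+r)$. It is nonnegative, has residual $r$ at every node, and satisfies $p_1-p_0\ge r$. An exact update adds to it the constant $\varphi=\phi_i(r)\in[0,r]$.

For $\Delta\ge0$, let $E_k:=p_k(r+\Delta,y+\varphi)-p_k(r,y)-\varphi$. Then $E_0=0$, and (\ref{G}) gives inductively
\[
0\le E_{k+1}\le(E_k+\Delta+\varphi/\gamma)/\alpha.
\]
For $k\le\gamma/4$ one has $\alpha^k\ge3/4$, and so
\begin{equation}\label{E}
0\le E_k\le\tfrac43k(\Delta+r/\gamma).
\end{equation}

Set $W_j:=1+m(N-j)$ and $r_j:=r_{j-1}+\sigma/(2W_j)$. With $H_N:=\sum_{j=1}^N1/j$,
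\[
\frac{\sigma H_N}{2m}\le r_N\le\frac{\sigma H_N}2.
\]
Since $\gamma^{1/4}>e^m\ge em$, one has $\sqrt\gamma/m>e\gamma^{1/4}>7$. Therefore $H_N\le N/2$ and $H_N>\ln(N+1)>1+\frac14\ln\gamma$. This proves (\ref{rN}), and also
\begin{equation}\label{small}
m^2Nr_N/\gamma\le\sigma/4,\qquad mN\le\sqrt\gamma\le\gamma/4.
\end{equation}

It is shown by induction that at iteration $jm$ the iterate can be made equal to some $p(r_j,y)$ on the nodes $0,\dots,W_j$. Initially it is $p(0,0)$. Assume the claim for $j-1$. The update at node $k$ uses only the nodes $k$ and $k+1$. Hence each update shortens the known window by one node, and after the first one its last node is at most $mN$.

After each of the first $m-1$ updates, replace the comparison function $p(r_{j-1},y)+\varphi$ by $p(r_{j-1},y+\varphi)$. By (\ref{E}) with $\Delta=0$, each replacement adds a discrepancy of at most $\frac43mNr_N/\gamma$. A regular rule does not amplify these discrepancies, since its update at node $k$ is $1$-Lipschitz in $(y_k,y_{k+1})$ in the maximum norm. For $m=1$ there are no such replacements.

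After the $m$th update, use (\ref{E}) with $\Delta=\sigma/(2W_j)$. On the nodes $0,\dots,W_j$, the distance from the resulting profile of residual $r_j$ is at most
\[
\tfrac43\big(\sigma/2+m^2Nr_N/\gamma\big)\le\sigma,
\]
by (\ref{small}). Choose the error of the fit to remove this difference on the window, and to be zero elsewhere. For $m=1$, the error at node $0$ is $E_0=0$. \qed

\begin{Thm}\label{T:low}
Let $\gamma\ge2$ and
\begin{equation}\label{fail}
\sigma\ge\frac1\gamma\min\Big\{2,\frac{8m}{\ln\gamma}\Big\}.
\end{equation}
For every update rule, assumed regular if $m>1$, there are errors satisfying (\ref{err}) such that, at some iteration, no greedy policy stabilizes system (\ref{ex}) on $\Omega$.
\end{Thm}
\textit{Proof}: If $\sigma\ge2/\gamma$, an initial error $\sigma$ at node $1$ gives (\ref{hold}). Otherwise (\ref{fail}) implies $\gamma>e^{4m}$ and $\sigma\ge8m/(\gamma\ln\gamma)$. Lemma \ref{L:tilt} then gives
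\[
y_1-y_0\ge r_N>\frac1\gamma\Big(1+\frac4{\ln\gamma}\Big)\ge\frac1{\gamma-1},
\]
which is again (\ref{hold}). \qed

The thresholds in (\ref{tol}) and (\ref{fail}) are both of order $\min\{1,m/\log\gamma\}/\gamma$, uniformly in $\gamma$ and $m$. In particular, among regular rules, a depth $m$ of order $\log\gamma$ is necessary and sufficient for a tolerance of order $1/\gamma$.

One bad policy need not destabilize a closed loop in which the policy changes at every step. The last theorem shows that such changes do not improve the order of the tolerance.

\begin{Thm}\label{T:evol}
Let $m=1$, $\gamma>e^4$, and $\sigma\ge8/(\gamma\ln\gamma)$. For every update rule with nondecreasing functions $\phi_i$, there are a system on a bounded countable subset of $\mathbb R^2$ satisfying Assumption \ref{A}, errors satisfying (\ref{err}), and an initial state, such that the trajectory under the evolving greedy policy $u_k=\hat h^k(x_k)$ stays bounded away from the origin.
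\end{Thm}
\textit{Proof}: Place scaled copies $q=0,1,\dots$ of the chain on distinct rays from the origin, with $Q(x)=\|x\|_2$. The initial policy moves along the rays at the cost $Q$, so $V^0=\gamma Q$. Node $0$ of a copy is called its head.

On copy $q$, apply no errors up to iteration $q$, and then the errors of Lemma \ref{L:tilt} for the shifted rule $\phi_{q+i}$. Let $A_q(i)$ be the critic at head $q$ and iteration $i$, and set $r_j:=0$ for $j<0$. Then
\[
A_q(i+1)=e^{\phi_i(r_{i-q})}A_q(i),\qquad i<N+q.
\]
Choose the scale of copy $q$ so that $A_q(N+q)=1$. The penalty at its head is $A_q(0)/\gamma$, which lies in $[e^{-Nr_N}/\gamma,\,1/\gamma]$.

The backup at head $q$ is $e^{r_{i-q}}A_q(i)$. For $0\le i\le N+q$, define
\[
g_q(i):=e^{r_{i-q}}A_q(i)-A_{q+1}(i)=A_{q+1}(i)\Big(e^{r_{i-q}}\frac{A_q(i)}{A_{q+1}(i)}-1\Big).
\]
The sequence $A_{q+1}(i)$ is nondecreasing. So is $A_q(i)/A_{q+1}(i)$, because $\phi_i(r_{i-q})\ge\phi_i(r_{i-q-1})$. Moreover, $r_N>r_{N-1}$ and $g_q(N+q)\ge e^{r_N}-1>1/\gamma$. Consequently, one can choose a number $c_q$ with
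\[
\max\Big\{\frac1\gamma,\ \max_{i<N+q}g_q(i)\Big\}<c_q<g_q(N+q).
\]

Add at head $q$ a control that leads to head $q+1$ at the cost $c_q$, which exceeds the penalty at head $q$. By induction on $i$, this control is strictly worse than moving along the ray for $i<N+q$. Hence the values $A_q(i)$, $i\le N+q$, are unchanged. At $i=N+q$ the new control is strictly better.

Finally, extend copy $0$ outward by $N$ nodes and start at the outermost one. The state reaches head $0$ at time $N$, and is then at head $q$ at time $N+q$ for every $q$. Its norm never falls below $e^{-Nr_N}/\gamma$. \qed

The error term in Theorem \ref{T:disc} also has the optimal order among the rules of Definition \ref{D:rule}. Take a discounted chain with zero costs, ending in an absorbing state beyond node $N+1$. Its residual is $\alpha y_{k+1}-y_k$, so the proof of Lemma \ref{L:tilt} applies with $m=1$ and $G(z)=z/\alpha$, for $\gamma>e^4$. Add at node $0$ a holding control with the cost $(\sigma/8)\ln\gamma<r_N$. It becomes strictly greedy by iteration $N$, and the resulting policy loses $(\sigma/8)\gamma\ln\gamma$.

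\section{Conclusions}
For undiscounted problems with an initial cost bounded by $\gamma Q$, shaping the target of a single critic raises the worst-case tolerance of relative errors from order at most $1/\gamma^2$ to order $1/(\gamma\log\gamma)$. It needs no additional backup and no additional stored function. This order cannot be improved by any update rule of Definition \ref{D:rule}, while a lookahead of logarithmic depth removes the remaining logarithm.

The design requires bounds on $\gamma$ and $\sigma$, and the error bound must hold throughout $\Omega$. The constants were not optimized: for $m=1$, the proved tolerance exceeds the failure level $1/(\gamma(\gamma-1))$ of plain VI from about $\gamma=1700$ on. The lower bounds use systems with finite control sets. They do not cover schemes that store several functions, or rules that depend on the state or on the absolute size of the critic.

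\end{document}
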